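\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{algorithm}[definition]{Algorithm}
\newcommand{\eproof}{\hspace*{\fill}$\blacksquare$\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Constructions of Optical Output-Buffered Switches With a Limited Number of Recirculations: Asymptotically Optimal Sharing of Fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optical packets can be buffered by circulating them through crossbar Switches and fiber Delay Lines (SDL), but signal degradation allows each packet only a limited number $k$ of recirculations. Under this limitation, Huang and Cheng optimized the 2-to-1 FIFO multiplexer within a class of self-routing constructions. In this paper, we consider an entire $N\times N$ FIFO output-buffered switch with buffer $B$ per output. We minimize the number of fibers over all fiber delays and all routing policies that emulate the switch exactly, allowing crossbars of any size. We show that the minimum is
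\[
\Theta\bigl(N\log(2B)+k\,((NB)^{1/k}-1)\bigr)
\]
for all $N\ge2$, $B\ge1$, and $k\ge1$, with absolute constants. The term due to the limitation therefore grows as $N^{1/k}$, whereas it grows as $N$ under self-routing.

We then determine the leading constant when there are many ports. Let $H_B=1+1/2+\cdots+1/B$. Every construction needs $(N-1)H_B$ fibers. We show that if $N\ge N_0(\eps)$, then for every $B$ there is a construction with at most $(1+\eps)NH_B$ fibers and $\log_NB+O(1/\eps)$ recirculations. With that many fibers, $(1-o(1))\log_NB$ recirculations are necessary as $N\to\infty$. The main ideas are a nonblocking family of number representations that lets all outputs use the same fibers, and a routing rule that serves any departure times known on arrival with an expected load of at most $N/d$ on the fibers of delay $d$.
\end{abstract}

\section{Introduction}

An all-optical router must hold the packets that compete for an output, and it has no random access memory in which to hold them. The usual substitute is a network of crossbar Switches and fiber Delay Lines (SDL). Each pass through a switch and a fiber weakens the signal and adds noise, so a packet can be recirculated only some number $k$ of times.

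Cheng \emph{et al.}~\cite{PartI} and Huang and Cheng~\cite{PartII} studied this limitation for single queues, namely linear compressors, linear decompressors, and 2-to-1 FIFO multiplexers. They fixed a self-routing scheme, proved that the best fiber delays for it are greedy, and used Euclid's algorithm to narrow the optimum down to at most two candidates. For fixed $k$, a large buffer $B$ then takes about $kB^{1/k}$ fibers.

Such queues are meant to be parts of a router, and the question behind their study is what the limitation costs the router as a whole. Earlier constructions for several ports leave this question open. Karol~\cite{Karol} proposed a switch whose ports share a pool of recirculating fibers. Wang, Jiang, and Pattavina~\cite{WJP} showed how such a pool can exactly emulate a shared queue. Kogan and Keslassy~\cite{KK} proved that an $N\times N$ router with buffer $B$ per port takes $\Theta(N\log(NB))$ components, counting $2\times2$ switches and delay lines. These works do not optimize under a prescribed number of recirculations.

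The multistage constructions in \cite{SLOB} and \cite{CLT} send a packet through only about $\log_NB$ fibers. However, placing a multiplexer from \cite{CLT} at every output takes about $N^2\log_NB$ fibers. For a single port, Ramamirtham and Turner~\cite{RT} gave a nonblocking time slot interchanger that uses two passes and $O(\sqrt B)$ fibers.

We answer the question for the $N\times N$ FIFO output-buffered switch, with no restriction on the fiber delays or the routing policy.
\begin{itemize}
\item Theorem~\ref{thm:order} gives the minimum number of fibers within an absolute constant factor for all $N\ge2$, $B$, and $k$. For fixed $k$ it is of order $N\log(2B)+(NB)^{1/k}$. Self-routing needs order $NB^{1/k}$ for $N\geq 3$ and large $B$ (Proposition~\ref{prop:self}).
\item Theorem~\ref{thm:sharp} shows that, for large $N$ and every $B$, the minimum is asymptotic to $NH_B$, where $H_B=\sum_{d=1}^B1/d$. This value is approached with $\log_NB$ recirculations plus a number that depends only on the accuracy. It saves a factor of about $N/\ln N$ in fibers over the multistage construction above, at nearly the same number of recirculations.
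\item Theorem~\ref{thm:schedule} shows that, for fixed $B$ and $N\to\infty$, the same cost of $H_B$ fibers per port is enough for every discipline whose departure times are known on arrival, when recirculations are unrestricted. With two recirculations, the optimal cost per port in this limit is $\log_2B+O(1)$.
\end{itemize}
To our knowledge, these upper bounds are new. As in \cite{PartII}, cost means the number of fibers, or equivalently the number of crossbar ports attached to them. We do not minimize crosspoints or total fiber length. Our control is centralized, our constants are not optimized, and the threshold on $N$ that our proof of Theorem~\ref{thm:sharp} gives is very large.

Several ingredients are classical. The lower bounds adapt the storage argument of Sarwate and Anantharam~\cite{SA} and the counting bound for additive bases~\cite{Rohrbach}. Realizing the low-order digits of a delay first is standard in SDL multiplexers~\cite{CLT,PartI}. Finding a free route by counting the blocked ones goes back to Clos~\cite{Clos}. When all delays are equal, Algorithm~\ref{alg:harmonic} reduces to the Feller coupling for the cycle lengths of a random permutation~\cite{ABT}; the new part is the rule that preserves its load when packets overtake each other. Capacities proportional to $1/d$ also occur, for a different problem, in harmonic broadcasting~\cite{JT}.

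Section~\ref{sec:main} states the results and describes the two building blocks. Section~\ref{sec:proof} proves the results from five lemmas, whose proofs are in the appendices. Section~\ref{sec:conclusion} concludes the paper.

\section{The Optimal Constructions}\label{sec:main}

Time is slotted, a packet occupies one slot, and every system starts empty.

\begin{definition}\textbf{(Output-buffered switches)}
An $N\times N$ FIFO output-buffered switch with buffer $B$ receives at most one packet per input in each slot, addressed to any one output. Simultaneous arrivals are ordered by input. Suppose that a packet arrives at time $t$ and that $x$ earlier admitted packets for its output leave at time $t$ or later. If $x>B$, the packet is lost. Otherwise it is admitted, its \emph{delay} is $x$, and it leaves at time $T=t+x$.
\end{definition}

\begin{definition}\textbf{(Constructions)}
A construction consists of a crossbar with arrival, departure, and loss links, $M$ fibers with positive integer delays that lead from the crossbar back to it, and a deterministic routing policy that does not know future arrivals. An admitted packet follows a \emph{route}, which is a sequence of fibers whose delays add up to its delay. No two packets may enter the same fiber in the same slot. The construction has at most $k$ \emph{recirculations} if every route has at most $k$ terms, counted with repetition. We write $M^*(N,B,k)$ for the least $M$ for which such a construction emulates the switch for every arrival sequence.
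\end{definition}

A network of several crossbars is a special case, since they can be merged into one. A fiber that carries several wavelengths counts once per wavelength. Lost packets and packets with delay zero are switched out at once, and we do not discuss their routing further. The \emph{age} of a packet at time $\tau$ is $\tau-t$.

The following two theorems are the main results of this paper.

\begin{theorem}\label{thm:order}
Let
\[
\Psi=N\log_2(2B)+k\bigl((NB)^{1/k}-1\bigr).
\]
There are absolute constants $c_1,c_2>0$ such that
\[
c_1\Psi\le M^*(N,B,k)\le c_2\Psi
\]
for all $N\ge2$, $B\ge1$, and $k\ge1$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ for which the following hold. Let $N\ge2$, $B\ge1$, and $k\ge1$.

(i) $M^*(N,B,k)\ge(N-1)H_B$.

(ii) For every $0<\eps<1$ there is a number $N_0(\eps)$, independent of $B$ and $k$, such that
\[
M^*(N,B,k)\le(1+\eps)NH_B
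\quad\text{if } N\ge N_0(\eps)\text{ and } k\ge\log_NB+C/\eps .
\]

(iii) If $M^*(N,B,k)\le2NH_B$, then $k\ge\ln B/\ln(CN\ln N)$.

(iv) For every $k$ there is a number $B_0(k)$, independent of $N$, such that $M^*(N,B,k)\ge(1+e^{-k})(N-1)H_B$ if $B\ge B_0(k)$.
\end{theorem}

Part (iii) shows that the term $\log_NB$ in (ii) is asymptotically necessary. Part (iv) shows that the other term must tend to infinity as $\eps\to0$.

One step toward Theorem~\ref{thm:sharp} does not use the FIFO discipline, and we state it separately.

\begin{definition}\textbf{(Schedules)}
An \emph{$(N,B)$-schedule} is a collection of packets, each with an arrival time $t$ and a departure time $T$, where $1\le T-t\le B$. At most $N$ packets arrive and at most $N$ depart in any slot. The departure time of a packet is revealed when it arrives.
\end{definition}

\begin{theorem}\label{thm:schedule}
Let $N\ge2$ and $B\ge1$.

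(i) If $2^k>B$, then there is a construction with at most $k$ recirculations and at most
\[
\frac{NH_B}{1-B2^{-k}}+B^32^B
\]
fibers that serves all $(N,B)$-schedules.

(ii) With two recirculations, $NH_B/\ln2+B^32^B$ fibers suffice for all $(N,B)$-schedules. Conversely, $M^*(N,B,2)\ge(N-1)\lfloor\log_2(B+1)\rfloor$.
\end{theorem}

The next proposition explains why our routes must depend on the other packets in the system.

\begin{proposition}\label{prop:self}
Let $N\ge3$. Suppose that a construction of the switch has at most $k$ recirculations and is self-routing, in the sense that the route of a packet depends only on its input, output, and delay. Then $M\ge Nk(B^{1/k}/e-1)$.
\end{proposition}

\begin{example}
(i) Let $k=3$ and $B=N^2$. Then $M^*(N,B,3)=\Theta(N\log N)$, the same order as with unrestricted recirculations. Self-routing needs $\Omega(N^{5/3})$ fibers.

(ii) Fix $B$ and let $N\to\infty$. The optimal number of fibers per port is $\log_2B+O(1)$ for $k=2$, and it tends to exactly $H_B$ for $k\ge B$. For the latter, note that no route has more than $B$ terms, so we may let $k\to\infty$ in Theorem~\ref{thm:schedule}(i).
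\end{example}

We now describe the first building block. It offers a packet $Q$ different routes, which take their low-order digits from a common set of fibers. We call a packet \emph{aligned modulo $V$} at time $\tau\le T$ if it is at the crossbar, $\tau\equiv T\pmod V$, and its age is at most $2V-2$. On arrival it is aligned modulo 1.

\begin{definition}\textbf{(Segments)}\label{def:segment}
A segment is specified by powers of two $U=V_0\le V_1\le\cdots\le V_\ell$, called its \emph{moduli}, an odd positive integer $Q$, and positive integers $\mu_1,\ldots,\mu_\ell$. Let $\rho_j=V_j/V_{j-1}$ and
\[
\beta(i)=U\left\lfloor\frac{iV_\ell}{QU}\right\rfloor .
\]
For $1\le j\le\ell$, its $j$th \emph{digit bank} has $\mu_j$ fibers of delay $aV_{j-1}$ for each $1\le a<\rho_j$. The segment ends with one of the following two banks, in which fiber number $i$ has delay $\beta(i)$.
\begin{itemize}
\item A \emph{merging bank} has the fibers numbered $0\le i<Q$.
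\item A \emph{departure bank}, for packets with delay at most $X$, has the fibers numbered $0\le i<Q(\lfloor X/V_\ell\rfloor+1)$.
\end{itemize}
Fibers of delay zero are omitted, and a step of delay zero is skipped.
\end{definition}

A segment accepts packets that have delay $x\ge V_\ell$ and are aligned modulo $U$, say at time $\tau_0$. Such a packet is given a \emph{label} $s\in\{0,1,\ldots,Q-1\}$. Let $\tau_j$ be the least integer not smaller than $\tau_0$ such that
\begin{equation}\label{eq:label}
Q(T-\tau_j)+sU\equiv0\pmod{V_j}.
\end{equation}
As $Q$ is odd, the solutions of (\ref{eq:label}) form one residue class modulo $V_j$. These classes are nested, and the class for $j=0$ contains $\tau_0$. Hence $\tau_j-\tau_{j-1}=a_jV_{j-1}$ for some $0\le a_j<\rho_j$, and the packet spends this time in the $j$th digit bank. Since $\tau_j-\tau_0\le V_j-U$, we have
\begin{equation}\label{eq:age}
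\tau_j-t\le V_j+U-2<2V_j .
\end{equation}
Also, $T-\tau_0$ is a multiple of $U$ that exceeds $V_\ell-2U$, so it is at least $V_\ell-U$. Thus $\tau_\ell\le T$.

Now write $Q(T-\tau_\ell)+sU=iV_\ell$, where $i\ge0$. Dividing by $U$ gives
\begin{equation}\label{eq:exit}
T-\tau_\ell=\beta(i),\qquad s=(iV_\ell/U)\bmod Q .
\end{equation}
Note that $\beta(i)=\lfloor i/Q\rfloor V_\ell+\beta(i\bmod Q)$ and $\beta(i\bmod Q)\le V_\ell-U$. In a departure bank, the packet takes fiber $i$, which exists because $\beta(i)\le X$, and it emerges at time $T$. In a merging bank, it takes fiber $i\bmod Q$, and by (\ref{eq:age}) it emerges aligned modulo $V_\ell$.

\begin{example}
Consider the moduli $1,4,16$ with $Q=5$ and a departure bank for delays up to 31. The digit banks have the delays $1,2,3$ and $4,8,12$. The departure bank has the delays $3,6,9,12,16,19,22,25,28$. For a packet with delay 27, the labels $0,1,2,3,4$ give the routes
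\[
3+8+16,\quad 0+8+19,\quad 1+4+22,\quad 2+0+25,\quad 3+12+12 .
\]
\end{example}

Segments with the same $Q$ and $U$ may share a digit bank that has the same pair of moduli and the same multiplicity in each of them. Merging and departure banks belong to one segment only. Packets are handled in order of arrival. When a packet arrives, it chooses a label for each of its segments in turn and reserves the required fibers for the required slots.

The second building block is a randomized rule, which we will later make deterministic. It decides when each packet visits the crossbar. Between consecutive visits at times $\tau$ and $\tau+d$, the packet is in a fiber of delay $d$.

\begin{algorithm}\label{alg:harmonic}
Given an $(N,B)$-schedule. Each packet draws independent bits $\xi_2,\ldots,\xi_B$ with $\Pr(\xi_y=1)=1/y$. Until it departs, it has a state $(c,y)$, where $c$ is the time of its latest visit and $y$ is its \emph{level}. At the end of its arrival slot, its state is $(t,1)$.

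Let the \emph{weight} $w_\tau(c,y,T)$ be $y$ times the expected number of packets with departure time $T$ that are in state $(c,y)$ at the end of slot $\tau$. In slot $\tau$, do the following for every $c<\tau$.

Step 1. Compute
\[
\delta(y)=w_{\tau-1}(c,y,\tau),\qquad
\sigma(y)=N-\sum_{z=1}^{y}\delta(z),\qquad
\pi(y)=\frac{\sigma(y)}{N-\delta(y)},
\]
where $0/0$ is read as 1.

Step 2. Each packet that began the slot in state $(c,y)$ and has $T=\tau$ visits the crossbar and departs.

Step 3. Each other packet that began the slot in state $(c,y)$ is \emph{promoted} with probability $\pi(y)$, by a fresh random choice. If it is not promoted, it keeps its state. If it is promoted and $\xi_{y+1}=0$, it moves to state $(c,y+1)$. If it is promoted and $\xi_{y+1}=1$, it visits the crossbar and moves to state $(\tau,y+1)$.
\end{algorithm}

The algorithm is written as if a packet could be taken out of a fiber at any time. Lemma~\ref{lem:harmonic} below shows that the time of the next visit can be drawn during the current visit, as an actual fiber requires.

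\section{Proofs of the Main Results}\label{sec:proof}

We need five lemmas, which are proved in Appendices~\ref{app:weights}--\ref{app:rounding}. The first gives the lower bounds in all three theorems.

\begin{lemma}\label{lem:weights}
Consider a construction of the switch with $N\geq 2$ and at most $k$ recirculations, and let $1\le x\le B$. Give the fibers nonnegative prices so that every sequence of at most $k$ fibers with total delay $x$ has total price at least 1. Then the prices of the $M$ fibers add up to at least $N-1$.
\end{lemma}

The next two lemmas concern the packets of a FIFO output-buffered switch. They show that segments are nonblocking and that they can be chained at a small cost.

\begin{lemma}\label{lem:segment}
Suppose that a segment satisfies
\begin{equation}\label{eq:nonblocking}
Q>(4\ell+6)N
\qquad\text{and}\qquad
\sum_{j=1}^{\ell}\frac1{\mu_j\rho_j}\le\frac1{16N}.
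\end{equation}
Then every packet that it accepts has a label for which all the required fibers can be reserved, whatever labels were given to earlier packets.
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\ell$ and $b$ be positive integers with $q=2^b\ge32N\ell$, and let $\Lambda=(q/b)\log_2(2B)$. Let $\mathcal V$ be a set of powers of two not exceeding $B$. Suppose that each packet to be served is assigned, on arrival, some $V\in\mathcal V$ with $V\le x$.

Then at most $3\Lambda+54N|\mathcal V|$ fibers suffice to align every such packet modulo its $V$. A packet uses at most $j+\lceil j/\ell\rceil+2$ recirculations, where $j=\lfloor\log_qV\rfloor$. If $x<2V$ for all these packets, then the same bounds hold for bringing them to their departure times instead.
\end{lemma}

The last two lemmas concern arbitrary $(N,B)$-schedules. A \emph{randomized rule} gives each packet random visit times $t=\tau_0<\tau_1<\cdots<\tau_h=T$, with the same distribution for packets that have the same pair $(t,T)$. The rule is \emph{causal} if the conditional distribution of $\tau_{i+1}$ given $\tau_0,\ldots,\tau_i$ does not depend on the arrivals after time $\tau_i$. Its \emph{load} on $(\tau,d)$ is the expected number of packets that have $\tau$ and $\tau+d$ as consecutive visits.

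\begin{lemma}\label{lem:harmonic}
Algorithm~\ref{alg:harmonic} is a well-defined causal rule. For every $(N,B)$-schedule, its load on each $(\tau,d)$ is at most $N/d$. If $2^k>B$, there is also a causal rule with at most $k$ recirculations and load at most $(N/d)/(1-B2^{-k})$.
\end{lemma}

\begin{lemma}\label{lem:rounding}
Suppose that a causal rule has load at most $\lambda_d$ on each $(\tau,d)$, for every $(N,B)$-schedule. Then a deterministic construction with at most $\sum_{d=1}^B\lambda_d+B^32^B$ fibers serves all these schedules. It uses only sequences of visits that have positive probability under the rule.
\end{lemma}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:schedule}.}
Part (i) follows from Lemmas~\ref{lem:harmonic} and~\ref{lem:rounding}.

For (ii), let a packet with delay $x$ choose $d\in\{0,\ldots,x\}$ with probability proportional to $1/\max\{d,x-d\}$. It then uses the delays $d$ and $x-d$, in that order, skipping a zero. With $m=\lceil x/2\rceil$, the normalizing sum is
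\[
\sum_{d=0}^x\frac1{\max\{d,x-d\}}=2\sum_{j=m}^{2m-1}\frac1j\ge2\ln2 .
\]
Only the at most $N$ packets that arrive at time $\tau$ can use $(\tau,d)$ as their first step. Only the at most $N$ packets that depart at time $\tau+d$ can use it as their second step. Each of these uses has probability at most $1/(2d\ln2)$. So the load is at most $N/(d\ln2)$, and Lemma~\ref{lem:rounding} gives the upper bound.

For the converse, let $x=2^i-1\le B$. Any route with at most two terms and total delay $x$ contains a fiber with delay in $[2^{i-1},2^i-1]$. By Lemma~\ref{lem:weights}, there are at least $N-1$ such fibers. These ranges are disjoint for $i=1,\ldots,\lfloor\log_2(B+1)\rfloor$.
\eproof

\noindent\textbf{Proof of Theorem~\ref{thm:order}.}
Let $R=(NB)^{1/k}$.

\emph{Lower bound.} Let $m_d$ be the number of fibers of delay $d$, and let $S(x)=\sum_{d\le x}dm_d$. Give a fiber of delay $d\le x$ the price $d/x$, and give longer fibers the price zero. Lemma~\ref{lem:weights} yields $S(x)\ge(N-1)x$. Summation by parts then gives
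\begin{equation}\label{eq:storage}
M\ge\sum_{d=1}^Bm_d=\sum_{x=1}^{B-1}\frac{S(x)}{x(x+1)}+\frac{S(B)}B\ge(N-1)H_B .
\end{equation}
Next, pick one fiber from each multiset of at most $k$ fibers with total delay $x$, and give the picked fibers the price 1 and the others the price zero. By Lemma~\ref{lem:weights}, there are at least $N-1$ such multisets. Summing over $x$, we obtain
\begin{equation}\label{eq:count}
(N-1)B\le\binom{M+k}k\le\bigl(e(1+M/k)\bigr)^k .
\end{equation}

Since $H_B\ge\frac12\log_2(2B)$, (\ref{eq:storage}) gives $M\ge\frac14N\log_2(2B)$. If $R\ge4e$, then (\ref{eq:count}) gives $M\ge k(R/(2e)-1)\ge kR/(4e)$. If $R<4e$, then
\[
k(R-1)\le kR\ln R\le4e\ln(NB)\le4eN\log_2(2B).
\]
In both cases, $M\ge c_1\Psi$.

\emph{Upper bound.} For $k=1$, take $N$ fibers of each delay $1,\ldots,B$, and note that $NB\le\Psi$.

Let $k\ge2$. Let $b$ be the least positive integer for which $q=2^b$ satisfies both $q\ge32Nb$ and $q\ge16R$, and let $\Lambda=(q/b)\log_2(2B)$. By minimality, $q<64Nb$ or $q<32R$. In the first case, $\Lambda\le64N\log_2(2B)$. In the second case, $R>Nb\ge2$ and $\log_2(2B)\le k\log_2R\le kb$, so $\Lambda\le kq\le64k(R-1)$. Hence
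\[
32N\log_2(2B)\le\Lambda\le64\Psi ,
\]
and it suffices to use $O(\Lambda)$ fibers.

Apply the last statement of Lemma~\ref{lem:chain} with $\ell=b$ and $V=2^{\lfloor\log_2x\rfloor}$. As $|\mathcal V|\le\log_2(2B)$, this takes at most $5\Lambda$ fibers. A packet uses at most $j+\lceil j/b\rceil+2$ recirculations, where $j=\lfloor\log_qx\rfloor$. We consider two cases.

\emph{Case 1: $k\ge b$.} From $B\le(q/16)^k$ we have $j\le k(1-4/b)$. Therefore
\[
j+\lceil j/b\rceil+2\le k(1-4/b)(1+1/b)+3\le k-3k/b+3\le k .
\]

\emph{Case 2: $k<b$.} A packet with $x<q^{k-2}$ has $j\le k-3$, so it uses at most $k$ recirculations. Suppose that $B\ge q^{k-2}$. We send each packet with $x\ge q^{k-2}$ through a single new segment instead. This segment has a departure bank and the moduli
\[
1,\ q,\ \ldots,\ q^{k-2},\ V,\qquad\text{where } V=\min\{2^{\lfloor\log_2x\rfloor},q^{k-1}\}.
\]
Take $Q=(4k+2)N+1\le6kN$. The first $k-2$ digit banks have multiplicity 1 and are shared by all the new segments. The last digit bank has $\rho=V/q^{k-2}$ and $\mu=\lceil32N/\rho\rceil$. Since $(k-2)/q\le1/(32N)$, condition (\ref{eq:nonblocking}) holds. By Lemma~\ref{lem:segment}, every such packet finds a route, and the route has at most $k$ terms.

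It remains to count the new fibers. Let $\nu$ be the number of values of $V$. Then $\nu\le b+1$ and $(k-2)b+\nu\le\log_2(2B)$, so
\[
k\nu\le(k-2)(b+1)+2\nu\le2\log_2(2B).
\]
The three kinds of banks contribute as follows.
\begin{itemize}
\item The shared digit banks have at most $(k-2)q\le\Lambda$ fibers.
\item The last digit banks have at most $2^\nu+32N\nu\le3\Lambda$ fibers, because $2^\nu/\nu\le2^{b+1}/(b+1)\le2q/b$.
\item A departure bank with $V<q^{k-1}$ has at most $2Q$ fibers, and $2Q\nu\le24N\log_2(2B)\le\Lambda$. If $V=q^{k-1}$ occurs, then $B\geq q$, and its bank needs at most $QB/q^{k-1}\le6k16^{-k}q\le q\le\Lambda$ further fibers.
\end{itemize}
The whole construction thus has at most $11\Lambda$ fibers.
\eproof

\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
(i) This is (\ref{eq:storage}).

(ii) We divide the delays into classes. Within each class, segments reduce the problem to schedules with bounded delay, to which Theorem~\ref{thm:schedule} applies.

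Let $g$ be the least power of two with $\ln g\ge130/\eps$, and put
\[
h=2\log_2(4g),\qquad E=(4g)^32^{4g}.
\]
Let $\ell$ be the least positive integer with $\ell^\ell\ge N$, so that $\ell=o(\log N)$. Let $q=2^b$ be the least power of two with $q\ge32N\ell$. Let $I$ be the largest $i\ge1$ with $4g^i\le B$, and let $I=0$ if there is none.

Class 0 consists of the packets with $1\le x<4g$. For $1\le i\le I$, class $i$ consists of those with $4g^i\le x<4g^{i+1}$. Put $D_i=\min\{4g,\lfloor B/g^i\rfloor\}$. Class 0 is an $(N,D_0)$-schedule, and we serve it by Theorem~\ref{thm:schedule}(i) with $h$ recirculations. A packet of class $i\ge1$ goes through three stages, in which we write $V=g^i$.

\emph{Stage 1: Alignment.} We align the packet modulo $V$. One application of Lemma~\ref{lem:chain}, with $\mathcal V=\{g,\ldots,g^I\}$, does this for all classes using at most $3\Lambda+54NI$ fibers.

\emph{Stage 2: Smoothing.} Fix a residue $\theta$ modulo $V$, and call the slots congruent to $\theta$ \emph{epochs}. We claim that at most $N(m+2)$ packets of class $i$ finish Stage 1 during any $m$ consecutive epochs.

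These packets arrived within a window of $(m+1)V$ slots. Consider two of them with the same output and departure times $T<T'$, so that $T\le T'-V$. The later one has delay at least $V$. Hence its output is busy at the times $T'-V+1,\ldots,T'-1$, and the two packets are at least $V$ positions apart in the FIFO order of that output. If $n_o$ packets for output $o$ were admitted during the window, then at most $1+n_o/V$ of them are counted. Since $\sum_on_o\le N(m+1)V$, the claim follows.

We release these packets in the order in which they finish Stage 1, up to $N$ at each epoch. The backlog after an epoch is the largest excess of arrivals over $Nm$ in the last $m$ epochs, for $m\geq 0$. By the claim, it is at most $2N$. So a packet waits $0$, $V$, or $2V$ slots, and its wait is known when it finishes Stage 1. As at most $N$ packets are released together, $N$ fibers of delay $V$ and $N$ fibers of delay $2V$ realize the waits with one recirculation.

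\emph{Stage 3: Departure.} A released packet has age less than $4V\le x$. Its remaining delay is therefore one of $V,2V,\ldots,D_iV$. With epochs as the unit of time, the released packets form an $(N,D_i)$-schedule. We serve it by Theorem~\ref{thm:schedule}(i) with $h$ recirculations, multiplying all fiber delays by $V$.

In Stages 2 and 3, packets with different residues $\theta$ enter fibers in different slots. One set of fibers for each class thus serves all residues.

We now count recirculations. Since $q\ge N\ell\ge N^{1+1/\ell}$, a packet uses at most
\[
(1+1/\ell)\log_qB+3+1+h\le\log_NB+h+4
\]
of them, and $h+4=O(1/\eps)$.

Finally, we count fibers. For $I\geq1$,
\[
\sum_{i=0}^IH_{D_i}\le I\bigl(1+\ln(4g)\bigr)+1+\ln(B/g^I)\le H_B+4I ,
\]
and the bound $H_B+4I$ also holds for $I=0$. As $D_i2^{-h}\le1/(4g)$,
\begin{align*}
M&\le\frac{N(H_B+4I)}{1-1/(4g)}+(I+1)E+2NI+3\Lambda+54NI\\
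&\le(1+1/g)NH_B+64NI+(I+1)E+3\Lambda .
\end{align*}
We have $I\le H_B/\ln g$, $I+1\le2H_B$, $q\le64N\ell$, $b\ge\log_2N$, and $\log_2(2B)\le2H_B$. Therefore
\[
\frac M{NH_B}\le1+\frac{65}{\ln g}+\frac{2E}N+\frac{384\,\ell}{\log_2N}.
\]
The second term is at most $\eps/2$. The last two terms do not depend on $B$ and tend to zero as $N\to\infty$. This proves (ii).

(iii) Let $z=(\ln B)/k$. If $M\le2NH_B\le2N(1+\ln B)$, then $M/k\le2N(1+z)$, and (\ref{eq:count}) gives $e^z\le3eN(1+z)$. Since $1+z\le2e^{z/2}$, we get $z\le2\ln(6eN)$. Substituting this back gives $e^z\le CN\ln N$ for a suitable absolute constant $C$.

(iv) Let $a=e^{-k}$ and write $u^+=\max\{u,0\}$. Give a fiber of delay $d\le x$ the price $(d-ax)^+/((1-ka)x)$, and give longer fibers the price zero. Every route with at most $k$ terms and total delay $x$ has total price at least 1. By Lemma~\ref{lem:weights},
\[
\sum_{d\le x}m_d(d-ax)^+\ge(N-1)(1-ka)x .
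\]
Divide by $x(x+1)$ and sum over $x_0\le x\le B$. The coefficient of $m_d$ is zero if $d\le ax_0$, and it is always at most
\[
\sum_{x\ge d}\frac{(d-ax)^+}{x(x+1)}
\ \longrightarrow\ \int_1^{1/a}\frac{1-au}{u^2}\,du=1-a-ka
\qquad(d\to\infty).
\]
For any $\eta>0$, we can thus choose $x_0$, depending only on $k$ and $\eta$, so that
\[
(1-a-ka+\eta)M\ge(N-1)(1-ka)(H_{B+1}-H_{x_0}).
\]
Since $(1-ka)/(1-a-ka)>1+a$, part (iv) follows by taking $\eta$ small and then $B$ large.
\eproof

\noindent\textbf{Proof of Proposition~\ref{prop:self}.}
Let $F_i$ be the set of fibers on the routes from input $i$ to output $i$. Fix $i\ne i'$ and $1\le x,x'\le B$. In every slot, let input $i$ send a packet to output $i$ and input $i'$ send a packet to output $i'$. Let a third input send $x$ packets to output $i$ and $x'$ packets to output $i'$, and then stop.

Afterwards the two streams have the constant delays $x$ and $x'$. Each stream eventually enters every fiber of its route in every slot, so the two routes have no common fiber. Hence $F_1,\ldots,F_N$ are disjoint, and some $F_i$ has at most $M/N$ fibers. These fibers must represent all $B$ positive delays, so
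\[
B\le\binom{|F_i|+k}{k}\le\bigl(e(1+M/(Nk))\bigr)^k .
\]
Rearranging gives the bound.
\eproof

\section{Conclusion}\label{sec:conclusion}

We have determined, within an absolute constant factor, how many fibers an $N\times N$ FIFO output-buffered switch needs when each packet may be recirculated at most $k$ times. The outputs can share the extra fibers that the limitation calls for. When there are many ports, the optimal cost is asymptotically $H_B$ fibers per port, and it is approached with $\log_NB$ recirculations plus a number that depends only on the accuracy.

Two questions remain open. For fixed $k\ge3$, with $N\to\infty$ and then $B\to\infty$, our results place $M^*(N,B,k)/(N\ln B)$ between $1+e^{-k}$ and $1+O(1/k)$ but do not give its limit. We also do not know whether Theorem~\ref{thm:order} extends from FIFO switches to all $(N,B)$-schedules.

\appendices

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

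For $1\le i\le N-1$, let input $i$ send a packet to output $i$ in every slot. Let input $N$ send $x$ packets to each of these outputs in turn, and then stop. No packet is lost, and from then on $N-1$ packets with delay $x$ arrive in every slot.

Consider the $(N-1)L$ packets that arrive during $L$ consecutive slots of this period. Their routes have total price at least $(N-1)L$. They enter fibers during at most $L+x$ slots, and a fiber accepts at most one packet per slot. If $P$ is the sum of the prices of all fibers, then $(N-1)L\le(L+x)P$. Letting $L\to\infty$ gives $P\ge N-1$.
\eproof

\section{Proof of Lemma~\ref{lem:segment}}\label{app:segment}

Let $p$ be the packet being routed, with arrival time $t$ and departure time $T$. For $L\ge1$ and an output $o$, let $P_o(L)$ be the set of admitted packets for $o$ that arrive in $(t-L,t]$ and depart after time $t$. These packets form the tail of a FIFO queue. Hence:
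\begin{equation}\label{eq:fifo}
\begin{gathered}
\text{their departure times are $|P_o(L)|$ consecutive integers,}\\
\text{and }\ \textstyle\sum_o|P_o(L)|\le NL .
\end{gathered}
\end{equation}
We bound the number of labels that are blocked in each bank.

\emph{The $j$th digit bank.} Call $(s,p')$ a \emph{conflict} if the earlier packet $p'$ has reserved a fiber of this bank with the delay and the entrance slot that $p$ needs under the label $s$. Let $T'$ and $s'$ be the departure time and the label of $p'$. The two packets would leave the bank together, so (\ref{eq:label}) gives
\begin{equation}\label{eq:conflict}
Q(T'-T)+(s'-s)U=mV_j
\end{equation}
for some integer $m$. As $Q$ is odd and $|s'-s|<Q$,
\begin{equation}\label{eq:near}
T'\equiv T\pmod U
\qquad\text{and}\qquad
\left|T'-T-\frac{mV_j}Q\right|<U .
\end{equation}
The packet $p'$ enters the bank at time $t$ or later, and by (\ref{eq:age}) its age is then less than $2V_{j-1}$. Thus $p'\in P_o(2V_{j-1})$ for some $o$.

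Fix $o$ and let $n_o=|P_o(2V_{j-1})|$. By (\ref{eq:fifo}) and (\ref{eq:near}), the number $mV_j/Q$ lies in a fixed interval of length at most $n_o+2U$. So $m$ takes at most $1+Q(n_o+2U)/V_j$ values. For each $m$, (\ref{eq:near}) allows at most two values of $T'$, and hence at most two packets $p'$. Given $m$ and $p'$, equation (\ref{eq:conflict}) determines $s$. The total number of conflicts is therefore at most
\[
2\sum_o\left(1+\frac{Q(n_o+2U)}{V_j}\right)
\le2N+\frac{2Q(2NV_{j-1}+2NU)}{V_j}
\le2N+\frac{8NQ}{\rho_j}.
\]
A label is blocked in this bank only if it occurs in $\mu_j$ conflicts. So at most $2N+8NQ/(\mu_j\rho_j)$ labels are blocked here.

\emph{The merging or departure bank.} By (\ref{eq:exit}), the number of a fiber determines the label of every packet that uses it. Each earlier packet thus blocks at most one label, namely its own.

In a departure bank, a blocking packet has $T'=T$, and there are at most $N$ such packets. In a merging bank, a blocking packet has $T'\equiv T\pmod{V_\ell}$, and by (\ref{eq:age}) it lies in some $P_o(2V_\ell)$. By (\ref{eq:fifo}), the number of such packets is at most
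\[
\sum_o\bigl(1+|P_o(2V_\ell)|/V_\ell\bigr)\le3N .
\]

Adding over all banks and using (\ref{eq:nonblocking}), the number of blocked labels is at most
\[
(2\ell+3)N+8NQ\sum_{j=1}^\ell\frac1{\mu_j\rho_j}\le(2\ell+3)N+\frac Q2<Q .
\]
Some label is therefore free.
\eproof

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Let $J=\lfloor\log_qB\rfloor$. For each $1\le i\le J$, build a \emph{long segment} with the moduli
\[
q^{m\ell},\ q^{m\ell+1},\ \ldots,\ q^i,\qquad\text{where } m\ell<i\le(m+1)\ell .
\]
It has multiplicities 1, a merging bank, and $Q=(4\ell+6)N+1\le q$. Long segments with the same $m$ share their common digit banks. Each has at most $\ell$ digit banks, and $\ell/q\le1/(32N)$, so (\ref{eq:nonblocking}) holds. Altogether there are $J$ digit banks and $J$ merging banks, with at most $2qJ\le2\Lambda$ fibers.

For each $V\in\mathcal V$, build a \emph{short segment} with the two moduli $q^j$ and $V$, where $j=\lfloor\log_qV\rfloor$. Take $Q=10N+1$, $\rho=V/q^j$, and $\mu=\lceil32N/\rho\rceil$. Again (\ref{eq:nonblocking}) holds. End the segment with a merging bank or, for the last statement of the lemma, with a departure bank for delays less than $2V$. It has at most $\mu\rho+2Q\le\rho+54N$ fibers. Moreover,
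\[
\sum_{V\in\mathcal V}\rho\le\sum_{i=0}^{\lfloor\log_2B\rfloor}2^{\,i\bmod b}\le\Lambda ,
\]
because every initial part of the sequence $1,2,\ldots,2^{b-1}$ has average at most $q/b$. This gives the stated number of fibers.

A packet that is assigned $V$ passes through $\lceil j/\ell\rceil$ long segments, which align it modulo $q^\ell,q^{2\ell},\ldots$, and finally modulo $q^j$. It then passes through the short segment for $V$. Since $x\ge V$, each of these segments accepts the packet, and Lemma~\ref{lem:segment} supplies a free label. The packet meets $j+\lceil j/\ell\rceil+2$ banks and uses at most one fiber in each.
\eproof

\section{Proof of Lemma~\ref{lem:harmonic}}\label{app:harmonic}

Fix a schedule. We show by induction on $\tau$ that the following hold for every $c\le\tau$:
\begin{align}
w_\tau(c,y,T)&=0&&\text{if } y\le\tau-c,\label{eq:inv0}\\
\sum_Tw_\tau(c,y,T)&\le N&&\text{for every } y,\label{eq:inv1}\\
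\sum_yw_\tau(c,y,T)&\le N&&\text{for every } T.\label{eq:inv2}
\end{align}
They hold before the first arrival. Assume that they hold for $\tau-1$.

\emph{Case 1: $c<\tau$.} Let $u=\tau-c$, let $\delta,\sigma,\pi$ be as in Step 1, and let
\[
v(y)=\sum_{T>\tau}w_{\tau-1}(c,y,T),\qquad v(0)=0 .
\]
By (\ref{eq:inv0}), $\delta(y)=v(y)=0$ and $\sigma(y)=N$ for $y<u$. By (\ref{eq:inv2}), $0\le\sigma(y)\le N-\delta(y)$, so $\pi(y)$ is a probability. By (\ref{eq:inv1}), $v(y)\le N-\delta(y)$. It follows that
\begin{equation}\label{eq:split}
\pi(y)v(y)\le\sigma(y),\qquad
(1-\pi(y))v(y)\le N-\delta(y)-\sigma(y)=N-\sigma(y-1).
\end{equation}

A packet promoted from level $y$ has not used the bit $\xi_{y+1}$ before. It therefore stays in its fiber with probability $y/(y+1)$, while the factor in its weight rises from $y$ to $y+1$. So promotion moves weight from $(c,y,T)$ to $(c,y+1,T)$ without changing its amount. This proves (\ref{eq:inv2}). It also shows that the new total weight at level $y$ is
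\[
(1-\pi(y))v(y)+\pi(y-1)v(y-1).
\]
By (\ref{eq:split}), this is at most $N$, and it is zero for $y\le u$. This proves (\ref{eq:inv1}) and (\ref{eq:inv0}).

\emph{Case 2: $c=\tau$.} Here (\ref{eq:inv0}) is vacuous. The weight at level 1 is the number of arrivals in slot $\tau$, which is at most $N$. A packet promoted from level $y$ reaches the state $(\tau,y+1)$ with probability $1/(y+1)$. Hence $w_\tau(\tau,y+1,T)$ equals the expected number of packets with departure time $T$ that are promoted from level $y$ in slot $\tau$.

By (\ref{eq:inv0}), a packet with level $y$ at the end of slot $\tau-1$ made its latest visit at one of the $y$ times $\tau-y,\ldots,\tau-1$. By (\ref{eq:inv1}), each of these times accounts for at most $N/y$ such packets in expectation. So the expected number of packets at level $y$ is at most $N$, which proves (\ref{eq:inv1}).

Each packet with departure time $T$ contributes at most 1 to $\sum_yw_\tau(\tau,y,T)$. Indeed, it contributes 1 if it has just arrived, and otherwise it contributes its probability of being promoted. There are at most $N$ such packets, which proves (\ref{eq:inv2}). The induction is complete.

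\emph{The load.} In the notation of Case 1, the load on $(c,u)$ is the expected number of packets with latest visit $c$ that visit the crossbar in slot $\tau=c+u$. By (\ref{eq:split}) and $\delta(y)=\sigma(y-1)-\sigma(y)$, it is
\[
\sum_{y\ge u}\left(\frac{\delta(y)}y+\frac{\pi(y)v(y)}{y(y+1)}\right)
\le\sum_{y\ge u}\left(\frac{\sigma(y-1)}y-\frac{\sigma(y)}{y+1}\right)
=\frac{\sigma(u-1)}u=\frac Nu .
\]

\emph{Causality.} No packet acquires the visit time $c$ after slot $c$. By Case 1, all later weights $w_\tau(c,\cdot,\cdot)$, and hence all promotion probabilities used for $c$, are determined by $w_c(c,\cdot,\cdot)$. These weights are in turn determined by the packets that have arrived by time $c$.

The probability that the visits of a packet begin with $\tau_0,\ldots,\tau_{i+1}$ involves only its departure time, the distribution of its bits, and the promotion probabilities for $c\in\{\tau_0,\ldots,\tau_i\}$. It is therefore known at time $\tau_i$, and the rule is causal.

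\emph{The number of recirculations.} A packet is promoted at most $B-1$ times, so its level never exceeds $B$. Each bit is used at most once, so the packet uses at most $1+Z$ fibers, where $Z=\sum_{y=2}^B\xi_y$. By Markov's inequality,
\[
\Pr(Z\ge k)\le2^{-k}\prod_{y=2}^B\left(1+\frac1y\right)=2^{-k}\,\frac{B+1}2\le B2^{-k}.
\]
Keep the promotion probabilities of the original algorithm, but draw the bits of each packet conditionally on $Z<k$. The resulting rule is causal by the same argument, and it has at most $k$ recirculations. The probability of any sequence of visits, and hence any load, increases by a factor of at most $1/(1-B2^{-k})$.
\eproof

\section{Proof of Lemma~\ref{lem:rounding}}\label{app:rounding}

In slot $\tau$, consider the packets at the crossbar that are not departing. Put two of them in the same group if they have the same departure time and the same visits $\tau_0,\ldots,\tau_i=\tau$ so far. Suppose that a group has $n$ members, and let $p_d$ be the conditional probability, under the rule, that the next visit is at time $\tau+d$. By causality, $p_d$ is known in slot $\tau$. Divide the group so that at most $\lceil np_d\rceil$ members enter fibers of delay $d$. This is possible because $\sum_d\lceil np_d\rceil\ge n$, and it never uses a step of probability zero.

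Since $\lceil np_d\rceil\le np_d+1$, induction on $i$ shows that the number of packets with a given departure time and given first visits $\tau_0,\ldots,\tau_i$ exceeds its expectation under the rule by at most $i\le B$.

Now fix $(\tau,d)$. A packet with consecutive visits at times $\tau$ and $\tau+d$ has at most $B$ possible departure times, and its earlier visits form a subset of the $B-1$ slots before $\tau$. The number of such packets is therefore at most $\lambda_d+B^22^{B-1}$. Providing $\lfloor\lambda_d+B^22^{B-1}\rfloor$ fibers of each delay $d=1,\ldots,B$ proves the lemma.
\eproof

\end{document}
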